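# A Short Proof of the Optimality Criteria for Convex Semi-Infinite Programs with Finitely Representable Compact Index Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider smooth convex semi-infinite programs in $n$ variables whose compact index set is given by finitely many inequalities. The index set is assumed to satisfy the Mangasarian–Fromovitz condition at the immobile indices, and all immobility orders are assumed to be at most one. Kostyukova and Tchemisova showed that a feasible point is then optimal exactly when it solves a certain finite convex program. We give a short, self-contained proof of this theorem under the same assumptions. Helly's theorem selects at most $n$ constraints at each level of accuracy, one Taylor expansion identifies their rescaled limits, and a separation argument supplies multipliers. The explicit optimality criterion of the same authors follows under their additional constant rank condition.

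**Keywords** Convex programming · Semi-infinite programming · Immobile index · Optimality conditions · Helly's theorem

**Mathematics Subject Classification** 90C25 · 90C34 · 90C46

## 1 Introduction

A problem of Semi-Infinite Programming (SIP) has finitely many variables and infinitely many constraints. Optimality conditions for it are usually obtained by passing to a finite problem of Nonlinear Programming (NLP). For a convex problem in $\mathbb R^n$ with continuous data, a compact index set and a Slater point, it is enough to keep $n$ suitably chosen constraints [1–3]. Without a Slater point, every finite subproblem may have the wrong optimal value.

Kostyukova and Tchemisova treat this situation by means of *immobile indices*, that is, indices of constraints which are active at every feasible point. Their auxiliary problems contain derivatives of the constraint function with respect to the index. After studying boxes [4] and polyhedra [5], they considered compact index sets given by finitely many smooth inequalities [6,7]. The main theorem of [7] is the Implicit Optimality Criterion (Theorem 4.2 there). It assumes that the index set is regular at the immobile indices and that the immobility orders do not exceed one. It states that a feasible point is optimal if and only if it solves an NLP problem consisting of a fixed finite system and at most $n$ further constraints.

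The only proof known to us is that of [7], which has several stages. From [6] it takes the finiteness of the set of immobile indices, the convexity of the auxiliary problem and the existence of a Slater type point. It then removes $\varepsilon$-neighborhoods of the immobile indices and controls the resulting parametric problem by a two-case asymptotic estimate involving linear programming duality. An argument from [4] gives a first reduction, which is still semi-infinite, and a theorem of Levin [1] gives a second. The explicit criterion requires, in addition, a multiplier theorem for nonsmooth programs.

The aim of this paper is to give a direct proof. We apply Helly's theorem first, to the original constraints, and pass to the limit afterwards. Only $n$ sequences of indices then have to be followed, so no estimate uniform in the index is needed. The proof of the criterion uses no parametric problem, no Slater type point and no convexity of the auxiliary constraints. The finiteness of the set of immobile indices and the convexity of the auxiliary problem come out as consequences. No result of [4–7] is used.

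Several of the ideas have a history. Finite reduction by Helly's theorem goes back to Levin [1], Ben-Tal, Rosinger and Ben-Israel [2], and Borwein [3], who also used it to obtain limiting Lagrangians [8]. Jeroslow [9] used compactness in a function space as a substitute for finiteness. Correa, Hantoute and López [10] and Hantoute, Kruger and López [11] enlarge a constraint family by limit functions. Minimizing the Lagrangian over a smaller set, in place of a constraint qualification, is the principle of facial reduction [12]. Normalized Taylor expansions are standard in second order optimality theory [13,14]. What we add is the rescaling in Proposition 3.1, under which every limit of the selected constraints is implied by a single constraint of the kind allowed in [7], or by the fixed system.

Section 2 states the problem and the assumptions. Section 3 computes the limits of rescaled constraints, and Section 4 proves the implicit and explicit criteria. Special cases and an example are given in Sections 5 and 6, and Section 7 concludes.

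## 2 The Convex SIP Problem and the Auxiliary Problem

Consider the problem

$$\text{(SIP)}:\qquad \min_{x\in\mathbb R^n}c(x)\quad\text{s.t.}\quad f(x,t)\le0\ \ \forall t\in T,$$

where $T:=\{t\in\mathbb R^p: g_s(t)\le0,\ s\in S\}$ is compact and $S$ is finite. The real-valued functions $c$ and $f(\cdot,t)$, $t\in T$, are convex. The functions $g_s$ and $f(x,\cdot)$ are twice continuously differentiable. Differentiability in $x$ is needed only for the explicit conditions of Section 4.2. The feasible set $X$ is supposed to be nonempty.

**Definition 2.1** An index $t\in T$ is *immobile* if $f(\cdot,t)$ vanishes on $X$. The set of immobile indices is denoted by $T^*=\{t_j^*,\ j\in J_*\}$.

For $t\in T^*$, put $S_a(t):=\{s\in S:g_s(t)=0\}$ and

$$\begin{aligned}
L(t)&:=\{l\in\mathbb R^p:\nabla g_s(t)^Tl\le0,\ s\in S_a(t)\},\\
W(t,l)&:=\{w\in\mathbb R^p:\nabla g_s(t)^Tw+l^T\nabla^2g_s(t)\,l\le0,\ s\in S_a(t)\},\\
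F_1(x,t,l)&:=\nabla_tf(x,t)^Tl,\\
D(x,t,l,w)&:=\nabla_tf(x,t)^Tw+l^T\nabla_t^2f(x,t)\,l,\\
F_2(x,t,l)&:=\sup\{D(x,t,l,w):w\in W(t,l)\},\\
C_0(t)&:=\{l\in L(t):F_1(x,t,l)=0\ \ \forall x\in X\},\qquad E(t):=\operatorname{span}C_0(t).
\end{aligned}$$

Note that $W(t,0)=L(t)$. Since $F_1$ is linear in $l$, we also have $L(t)\cap E(t)=C_0(t)$.

The two assumptions of [7] are as follows.

**Assumption 1** (Mangasarian–Fromovitz condition) *For every $t\in T^*$, there is $d\in\mathbb R^p$ with $\nabla g_s(t)^Td<0$ for all $s\in S_a(t)$.*

**Assumption 2** (immobility orders at most one) *For every $t\in T^*$ and $l\in L(t)\setminus\{0\}$, either $F_1(x,t,l)<0$ for some $x\in X$, or $l\in C_0(t)$ and $F_2(x,t,l)<0$ for some $x\in X$.*

We need the classical necessary conditions for a maximum over $T$ (cf. [13, Chap. 3]), and include their proof.

**Lemma 2.1** *Let Assumption 1 hold and let $\bar t\in T^*$. Let $\varphi$ be a $C^2$ function with $\varphi\le0$ on $T$ and $\varphi(\bar t)=0$. Then $\nabla\varphi(\bar t)^Tl\le0$ for every $l\in L(\bar t)$. If equality holds for such an $l$, then*

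$$\nabla\varphi(\bar t)^Tw+l^T\nabla^2\varphi(\bar t)\,l\le0\quad\forall w\in W(\bar t,l).$$

*Proof.* Take $d$ from Assumption 1. The set $W(\bar t,l)$ is nonempty, since it contains large multiples of $d$. For $w\in W(\bar t,l)$ and $\varepsilon>0$, put $t(\theta):=\bar t+\theta l+\frac12\theta^2(w+\varepsilon d)$. Then

$$\varphi(t(\theta))=\theta\,\nabla\varphi(\bar t)^Tl+\tfrac12\theta^2\big[\nabla\varphi(\bar t)^T(w+\varepsilon d)+l^T\nabla^2\varphi(\bar t)\,l\big]+o(\theta^2).$$

The same expansion for $g_s$, $s\in S_a(\bar t)$, shows that $t(\theta)\in T$ for small $\theta>0$. Hence $\varphi(t(\theta))\le0$. Both claims follow on letting $\theta\downarrow0$ and then $\varepsilon\downarrow0$. □

Taking $\varphi=f(x,\cdot)$, we obtain, for $x\in X$ and $t\in T^*$,

$$F_1(x,t,l)\le0\ \ \forall l\in L(t),\qquad F_2(x,t,l)\le0\ \ \forall l\in C_0(t).\tag{1}$$

Thus $X\subset\bar Q\subset Q$, where

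$$\begin{aligned}
Q&:=\{x\in\mathbb R^n: f(x,t)=0,\ F_1(x,t,l)=0\ \ \forall t\in T^*,\ l\in C_0(t)\},\\
\bar Q&:=\{x\in Q:F_1(x,t,l)\le0\ \ \forall t\in T^*,\ l\in L(t)\}.
\end{aligned}$$

In [7], these sets are written in terms of generators. Let the polyhedral cone $L(t_j^*)$ be generated by $\pm b_i(j)$, $i\in P(j)$, and $a_i(j)$, $i\in I(j)$. Put $I_0(j):=\{i\in I(j):a_i(j)\in C_0(t_j^*)\}$. By (1), the vectors $\pm b_i(j)$ lie in $C_0(t_j^*)$, and a sum of vectors of $L(t_j^*)$ lies in $C_0(t_j^*)$ only if each summand does. So $C_0(t_j^*)$ is generated by the $\pm b_i(j)$ and the $a_i(j)$, $i\in I_0(j)$. Therefore $Q$ is the solution set of

$$f(x,t_j^*)=0,\quad F_1(x,t_j^*,b_i(j))=0,\ i\in P(j),\quad F_1(x,t_j^*,a_i(j))=0,\ i\in I_0(j),\quad j\in J_*,\tag{2}$$

and $\bar Q$ is obtained by adding $F_1(x,t_j^*,a_i(j))\le0$ for $i\in I(j)\setminus I_0(j)$. Corollary 3.1 below shows that these systems are finite.

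Given $x^0\in X$, call a collection of indices $t_j$, $j\in J_a$, and vectors $l_k(j)$, $k=1,\dots,m(j)$, $j\in J_*$, *admissible* if

$$\begin{gathered}
t_j\in T\setminus T^*,\quad f(x^0,t_j)=0,\qquad l_k(j)\in C_0(t_j^*),\quad F_2(x^0,t_j^*,l_k(j))=0,\\
|J_a|+\sum_{j\in J_*}m(j)\le n.
\end{gathered}\tag{3}$$

The corresponding auxiliary problem is

$$(\mathrm{NLP}_*):\qquad
\begin{aligned}
\min\ c(x)\quad\text{s.t.}\quad&x\in\bar Q,\qquad f(x,t_j)\le0,\ j\in J_a,\\
&F_2(x,t_j^*,l_k(j))\le0,\ k=1,\dots,m(j),\ j\in J_*.
\end{aligned}$$

By (1), its feasible set contains $X$.

## 3 Rescaled Constraints and Their Limits

Let $\mathcal U$ be the family of the following functions of $x$:

- (a) $f(\cdot,t)$, where $t\in T\setminus T^*$;
- (b) $F_1(\cdot,t,w)$, where $t\in T^*$ and $w\in L(t)\setminus C_0(t)$;
- (c) $D(\cdot,t,l,w)$, where $t\in T^*$, $l\in C_0(t)\setminus\{0\}$ and $w\in W(t,l)$.

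Under Assumptions 1 and 2,

$$\text{every }u\in\mathcal U\text{ is nonpositive on }X\text{ and negative at some point of }X.\tag{4}$$

For (a), this is the definition of $T^*$. For (b) and (c), it follows from (1), Assumption 2 and the inequality $D\le F_2$.

**Proposition 3.1** *Let $t_i\to\bar t$ in $T$. If $\bar t\in T^*$, suppose that $t_i\ne\bar t$ for all $i$. Then there are numbers $r_i>0$ and a function $u\in\mathcal U$ such that, along a subsequence independent of $x$,*

$$f(x,t_i)/r_i\to u(x)\quad\forall x\in Q.$$

*Proof.* If $\bar t\notin T^*$, take $r_i=1$ and $u=f(\cdot,\bar t)$.

Let $\bar t\in T^*$, and let $\Pi$ be the orthogonal projection onto $E(\bar t)^\perp$. Put

$$\Delta_i:=t_i-\bar t,\qquad r_i:=\|\Pi\Delta_i\|+\tfrac12\|\Delta_i\|^2,\qquad w_i:=\frac{\Delta_i}{r_i},\qquad l_i:=\frac{\Delta_i}{\sqrt{2r_i}}.$$

Then $\|\Pi w_i\|+\|l_i\|^2=1$. Pass to a subsequence along which $\Pi w_i\to v$ and $l_i\to l$, so that $\|v\|+\|l\|^2=1$. Since $\|\Delta_i\|^2\le2r_i$, Taylor's formula gives, for every $C^2$ function $\varphi$ vanishing at $\bar t$,

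$$\varphi(t_i)/r_i=\nabla\varphi(\bar t)^Tw_i+l^T\nabla^2\varphi(\bar t)\,l+o(1).\tag{5}$$

Apply (5) to $g_s$, $s\in S_a(\bar t)$. Let $G$ be the matrix with rows $\nabla g_s(\bar t)^T$, let $q$ have entries $l^T\nabla^2g_s(\bar t)\,l$, and let $\sigma_i\ge0$ have entries $-g_s(t_i)/r_i$. We get

$$(\Pi w_i,\ Gw_i+\sigma_i)\to(v,-q).\tag{6}$$

The cone $\{(\Pi w,Gw+\sigma):w\in\mathbb R^p,\ \sigma\ge0\}$ is finitely generated and hence closed. So there is $w$ with $\Pi w=v$ and $Gw+q\le0$. The inequality says that $w\in W(\bar t,l)$. Multiplying (6) by $\sqrt{r_i/2}$, which tends to zero and turns $w_i$ into $l_i$, we also get $\Pi l=0$ and $Gl\le0$. Thus $l\in E(\bar t)\cap L(\bar t)=C_0(\bar t)$.

Now let $x\in Q$. Then $f(x,\bar t)=0$ and $\nabla_tf(x,\bar t)\perp E(\bar t)$. As $\Pi w_i\to\Pi w$, formula (5) yields

$$f(x,t_i)/r_i\to D(x,\bar t,l,w).$$

If $l\ne0$, this limit is a function of type (c). If $l=0$, then $w\in L(\bar t)$ and $\|\Pi w\|=1$, so it is of type (b). □

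**Corollary 3.1** *Under Assumptions 1 and 2, the set $T^*$ is finite.*

*Proof.* Otherwise the compact set $T^*$ contains a sequence $t_i\to\bar t$ with $t_i\ne\bar t$. The function $u$ given by Proposition 3.1 then vanishes on $X$, contrary to (4). □

## 4 Optimality Conditions

### 4.1 Implicit Optimality Criteria

We use Helly's theorem [15, Sect. 21]: *if a family of compact convex subsets of $\mathbb R^n$ has empty intersection, then so does some subfamily with at most $n+1$ members.*

**Theorem 4.1** *Let Assumptions 1 and 2 hold. A point $x^0\in X$ is optimal in* (SIP) *if and only if there are $u_1,\dots,u_m\in\mathcal U$ and $\nu_1,\dots,\nu_m>0$, with $0\le m\le n$, such that $u_k(x^0)=0$ for all $k$ and*

$$c(x)+\sum_{k=1}^m\nu_ku_k(x)\ge c(x^0)\quad\forall x\in Q.\tag{7}$$

*Proof.* Sufficiency follows from (4) and $X\subset Q$.

Let $x^0$ be optimal. For $i=1,2,\dots$, let $B_i$ be the closed ball of radius $i$ about $x^0$. The compact convex sets

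$$\{x\in B_i:c(x)\le c(x^0)-1/i\},\qquad\{x\in B_i:f(x,t)\le0\},\ t\in T,$$

have no common point, and all but the first contain $x^0$. By Helly's theorem, there is $T_i\subset T$ with $|T_i|\le n$ such that

$$x\in B_i,\quad f(x,t)\le0\ \ \forall t\in T_i\quad\Longrightarrow\quad c(x)>c(x^0)-1/i.\tag{8}$$

Along a subsequence, $T_i\setminus T^*=\{t_{i1},\dots,t_{im}\}$ with a fixed $m\le n$, and each sequence $(t_{ik})_i$ converges. Applying Proposition 3.1 $m$ times, we obtain $r_{ik}>0$ and $u_k\in\mathcal U$ such that, along a further subsequence,

$$f(x,t_{ik})/r_{ik}\to u_k(x)\quad\forall x\in Q,\quad k=1,\dots,m.$$

Put $u_0:=c-c(x^0)$. We claim that the set

$$K:=\operatorname{conv}\{(u_0(x),\dots,u_m(x)):x\in Q\}$$

contains no vector whose entries are all negative. Suppose that it does, and let $x^h\in Q$ and $\alpha_h$ be the points and weights of the corresponding finite convex combination. Put $y:=\sum_h\alpha_hx^h$. By convexity, $c(y)<c(x^0)$ and $f(y,t)\le0$ for $t\in T^*$. Moreover,

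$$\frac{f(y,t_{ik})}{r_{ik}}\le\sum_h\alpha_h\frac{f(x^h,t_{ik})}{r_{ik}}\to\sum_h\alpha_hu_k(x^h)<0,\quad k=1,\dots,m.$$

Hence $y$ violates (8) for large $i$, and the claim is proved.

Separating $K$ from the open negative orthant, we find $\nu_0,\dots,\nu_m\ge0$, not all zero, such that $\sum_{k=0}^m\nu_ku_k\ge0$ on $Q$. By (4), $\nu_0\ne0$, so we may take $\nu_0=1$. This gives (7). Setting $x=x^0$ and using (4), we get $\nu_ku_k(x^0)=0$ for every $k$. It remains to delete the terms with $\nu_k=0$. □

The main theorem of [7] follows at once.

**Theorem 4.2** (Implicit Optimality Criterion [7, Theorem 4.2]) *Let Assumptions 1 and 2 hold. A point $x^0\in X$ is optimal in* (SIP) *if and only if it is optimal in* $(\mathrm{NLP}_*)$ *for some admissible collection* (3).

*Proof.* Sufficiency holds because the feasible set of $(\mathrm{NLP}_*)$ contains $X$.

Let $x^0$ be optimal, and take $u_1,\dots,u_m$ from Theorem 4.1. For each $u_k=f(\cdot,t)$ of type (a), put the index $t$ into the collection. For each $u_k=D(\cdot,t_j^*,l,w)$ of type (c), include $l$ among the vectors attached to $j$. In the latter case, (1) gives

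$$0=D(x^0,t_j^*,l,w)\le F_2(x^0,t_j^*,l)\le0.\tag{9}$$

As $m\le n$, the collection is admissible.

Let $x$ be feasible in $(\mathrm{NLP}_*)$. Then $u_k(x)\le0$ for every $k$. For type (a) this is one of the constraints, for type (b) it follows from $x\in\bar Q$, and for type (c) it follows from $D\le F_2$. Since $x\in Q$, inequality (7) gives $c(x)\ge c(x^0)$. □

Theorem 4.1 of [7] concerns the problem in which $F_2(x,t,l)\le0$ is imposed for all $t\in T^*$ and $l\in C_0(t)$. Its feasible set lies between $X$ and that of $(\mathrm{NLP}_*)$, so that theorem follows as well.

The statement in [7] also describes $(\mathrm{NLP}_*)$ as convex, a property established in [6]. We have not used it, and we now deduce it.

**Proposition 4.1** *Under Assumptions 1 and 2, $Q$ is a convex subset of the affine hull $\operatorname{aff}X$. For $t\in T^*$, the functions $F_1(\cdot,t,l)$, $l\in L(t)$, and $F_2(\cdot,t,l)$, $l\in C_0(t)$, are convex on $Q$, the latter with values in $\mathbb R\cup\{+\infty\}$. Hence* $(\mathrm{NLP}_*)$ *is a convex problem.*

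*Proof.* Let $x^1,x^2\in Q$ and $\alpha\in[0,1]$. Put

$$y:=\alpha x^1+(1-\alpha)x^2,\qquad\psi:=\alpha f(x^1,\cdot)+(1-\alpha)f(x^2,\cdot).$$

Suppose first that $y\in Q$. The function $f(y,\cdot)-\psi$ is nonpositive on $T$. At each $t\in T^*$, it vanishes together with its derivatives along $C_0(t)$. Lemma 2.1, applied to it, gives the convexity inequality for $F_1(\cdot,t,l)$, $l\in L(t)$, and for $D(\cdot,t,l,w)$, $l\in C_0(t)$, $w\in W(t,l)$. So the functions in the statement, and all members of $\mathcal U$, are convex on every convex subset of $Q$.

Take $\tilde x$ in the relative interior of $X$. By (4) and convexity on $X$, we have $u(\tilde x)<0$ for all $u\in\mathcal U$. The assumptions do not involve the cost, so Theorem 4.1 applies at $\tilde x$ to any linear cost $\ell$ that is constant on $X$. Necessarily $m=0$, whence $\ell\ge\ell(\tilde x)$ on $Q$. The same holds for $-\ell$, and therefore $Q\subset\operatorname{aff}X$.

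It remains to show that $y$ always belongs to $Q$. Since $y\in\operatorname{aff}X$, the point $z:=(1-\varepsilon)\tilde x+\varepsilon y$ lies in $X$ for some $\varepsilon\in(0,1)$. By convexity,

$$\frac{f(z,\cdot)-(1-\varepsilon)f(\tilde x,\cdot)}{\varepsilon}\le f(y,\cdot)\le\psi\quad\text{on }T.$$

At each $t\in T^*$, both outer functions vanish together with their derivatives along $C_0(t)$. Hence $f(y,t)=0$. Lemma 2.1, applied to the two differences, gives $F_1(y,t,l)=0$ for $l\in C_0(t)$. Thus $y\in Q$. □

### 4.2 Explicit Optimality Conditions

Suppose now that $c$, $f$, $\nabla_tf$ and $\nabla_t^2f$ are continuously differentiable in $x$. The *constant rank condition* (CRCQ) at $x^0$ means that the Jacobian of system (2) has constant rank near $x^0$.

The multipliers in [7] are described by linear programs. For $j\in J_*$, let $S_j$ consist of those $s\in S_a(t_j^*)$ for which $\nabla g_s(t_j^*)^Ta_i(j)=0$ for all $i\in I_0(j)$. Put

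$$M_j:=\{\mu\in\mathbb R^p:\nabla g_s(t_j^*)^T\mu\le0,\ s\in S_j\}.$$

Then

$$M_j=L(t_j^*)+E(t_j^*).\tag{10}$$

Indeed, the gradients with $s\in S_j$ are orthogonal to $E(t_j^*)$, which gives the inclusion $\supset$. Conversely, $a:=\sum_{i\in I_0(j)}a_i(j)\in E(t_j^*)$ satisfies $\nabla g_s(t_j^*)^Ta<0$ for $s\in S_a(t_j^*)\setminus S_j$. So, for $\mu\in M_j$, we have $\mu+\rho a\in L(t_j^*)$ when $\rho$ is large.

Given an admissible collection, consider multipliers

$$\begin{gathered}
\nu_j\ge0,\ j\in J_a;\qquad\lambda_j\in\mathbb R,\quad\mu_j\in\operatorname*{Argmax}_{\mu\in M_j}F_1(x^0,t_j^*,\mu),\quad j\in J_*;\\
\mu_k(j)\in\operatorname*{Argmax}_{w\in W(t_j^*,l_k(j))}F_1(x^0,t_j^*,w),\quad k=1,\dots,m(j),\ j\in J_*.
\end{gathered}\tag{11}$$

By (1) and (10), $F_1(x,t_j^*,\cdot)\le0$ on $M_j$ for all $x\in X$. So the condition on $\mu_j$ means that $\mu_j\in M_j$ and $F_1(x^0,t_j^*,\mu_j)=0$. Define

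$$\Phi(x):=\sum_{j\in J_a}\nu_jf(x,t_j)+\sum_{j\in J_*}\Big[\lambda_jf(x,t_j^*)+F_1(x,t_j^*,\mu_j)+\sum_{k=1}^{m(j)}D(x,t_j^*,l_k(j),\mu_k(j))\Big].$$

Equation (39) of [7] is precisely

$$\nabla c(x^0)+\nabla\Phi(x^0)=0.\tag{12}$$

**Theorem 4.3** (Explicit conditions [7, Theorems 4.3 and 4.4]) *Let Assumptions 1 and 2 hold, and let $x^0\in X$. If* (12) *holds for some admissible collection and some multipliers* (11), *then $x^0$ is optimal in* (SIP). *If* (CRCQ) *holds at $x^0$, the converse is also true.*

*Proof.* By (1), (3), (10) and (11), we have $\Phi\le0$ on $X$ and $\Phi(x^0)=0$. Since $X$ is convex, $\nabla\Phi(x^0)^T(x-x^0)\le0$ for $x\in X$. Then (12) gives $\nabla c(x^0)^T(x-x^0)\ge0$, and $x^0$ is optimal because $c$ is convex.

Conversely, let $x^0$ be optimal and let (CRCQ) hold. By Theorem 4.1, $x^0$ minimizes the $C^1$ function $c+\sum_k\nu_ku_k$ on $Q$. By the constant rank theorem, $Q$ is near $x^0$ a $C^1$ manifold whose tangent space is the kernel of the Jacobian of (2). Hence the gradient of this function at $x^0$ is a linear combination of the rows of that Jacobian. In other words, there are $\lambda_j\in\mathbb R$ and $e_j\in E(t_j^*)$ such that

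$$c+\sum_k\nu_ku_k+\sum_{j\in J_*}\big[\lambda_jf(\cdot,t_j^*)+F_1(\cdot,t_j^*,e_j)\big]$$

is stationary at $x^0$. We write this function as $c+\Phi$.

The terms of type (a) form the sum over $J_a$. A term of type (c) can be written as

$$\nu D(\cdot,t_j^*,l,w)=D(\cdot,t_j^*,\sqrt\nu\,l,\nu w),\qquad\nu w\in W(t_j^*,\sqrt\nu\,l).$$

We take $(\sqrt\nu\,l,\nu w)$ as one of the pairs $(l_k(j),\mu_k(j))$. Relation (9) for this pair shows that it meets (3) and (11). Finally, let $\mu_j$ be $e_j$ plus the sum of the vectors $\nu w$ over all terms $\nu F_1(\cdot,t_j^*,w)$ of type (b). Then $\mu_j\in M_j$ by (10), and $F_1(x^0,t_j^*,\mu_j)=0$. The bound in (3) holds since $m\le n$. □

## 5 Special Cases

**Case 1. The Slater condition holds.** Then $T^*=\emptyset$, both assumptions are vacuous, and $Q=\mathbb R^n$. Theorem 4.1 becomes the classical multiplier rule with at most $n$ active constraints.

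**Case 2. The functions $g_s$ are affine.** Assumption 1 entered only through Lemma 2.1. Here $W(t,l)=L(t)$, and the curve in the proof of that lemma lies in $T$ for small $\theta>0$ with $d=0$. So all the results hold without Assumption 1, in agreement with [7, Sect. 5].

**Case 3. The function $f$ is affine in $x$.** Then system (2) is affine and (CRCQ) is automatic. Under Assumptions 1 and 2, the condition of Theorem 4.3 is necessary and sufficient, as noted in [7].

**Case 4. The feasible set is not full-dimensional.** Under Assumptions 1 and 2, Proposition 4.1 gives $Q\subset\operatorname{aff}X$. We may therefore repeat the proof of Theorem 4.1 with $B_i\cap\operatorname{aff}X$ in place of $B_i$, applying Helly's theorem in $\operatorname{aff}X$. This improves the bound $n$ in Theorems 4.1–4.3 to $\dim X$.

## 6 Example

The following problem illustrates the rescaling. Let $t=(\tau_1,\tau_2)$ range over the disc $T=\{t:\tau_1^2+\tau_2^2-2\tau_2\le0\}$, and consider

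$$\min\,(-x_2)\quad\text{s.t.}\quad x_1\tau_1+x_2\tau_1^2-\tau_2\le0\ \ \forall t\in T.$$

The boundary points $t(\theta)=(\sin\theta,1-\cos\theta)$ with $\theta\to0$ force $x_1=0$ and $x_2\le\frac12$. Conversely, these conditions give $f(x,t)\le-\tau_2^2/2$ on $T$. Thus $X=\{0\}\times(-\infty,\frac12]$, the solution is $x^0=(0,\frac12)$, and $T^*=\{0\}$. The only constraint active at $x^0$ is identically zero, so $x^0$ solves no finite subproblem.

Here $C_0(0)=\mathbb R\times\{0\}$ and $Q=\{x:x_1=0\}$. For $x\in Q$ and $l=(\alpha,0)$, we have $F_2(x,0,l)=(2x_2-1)\alpha^2$. Both assumptions hold. Along $t(\theta)$, the scale of Proposition 3.1 is $r(\theta)=2(1-\cos\theta)$, and on $Q$

$$\frac{f(x,t(\theta))}{r(\theta)}=\frac{1+\cos\theta}{2}\,x_2-\frac12\ \to\ u(x):=x_2-\frac12.$$

The limit is $D(x,0,l,w)$ with $l=(1/\sqrt2,0)$ and $w=(0,\frac12)$. Since $c+u\equiv c(x^0)$, inequality (7) holds with one multiplier. The vectors $t(\theta)/r(\theta)$ are unbounded, which explains why Proposition 3.1 obtains $w$ from a closed cone and not as a limit of the $w_i$.

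## 7 Conclusions

Under Assumptions 1 and 2, the implicit criterion of Kostyukova and Tchemisova follows from Helly's theorem, one rescaled Taylor expansion and separation. Under (CRCQ), their explicit criterion is the stationarity condition for the resulting Lagrangian on $Q$. Assumption 2 serves only to ensure that no limit function vanishes on the whole feasible set. Higher immobility orders would need a finer rescaling and are not treated here.
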